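# Smooth curves of low-rank Hermitian positive semidefinite matrices have smooth low-rank factors

Claude

*Autonomous unpublished manuscript*

**Abstract** Low-rank methods for PhaseLift replace a Hermitian positive semidefinite matrix $X$ of rank at most $p$ by a complex factor $Y$ with $p$ columns, $X=YY^*$. This paper asks whether the replacement can be made smoothly along a curve whose rank changes. Every $C^\infty$ curve of such matrices is shown to have a $C^\infty$ factor with $p$ columns. With finite smoothness, low rank has a price that grows with $p$. For a $C^m$ factor, $2(p+1)(m+1)+1$ derivatives of the curve suffice, and at least $(p+1)(m-2)+4$ are needed when $m\ge3$ and the matrices have order greater than $p$. Surplus columns lower the price: with $2p-1$ columns, $4m+5$ derivatives suffice. However, for $m\ge n^2$, there is a $C^{2m}$ curve of $n$-by-$n$ matrices of rank at most one that has no $C^m$ factor with fewer than $n$ columns.

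**Keywords** Low-rank factorization · Complex semidefinite constraints · Lifting of curves · Spectral factorization · PhaseLift

## 1 Introduction

Let $\mathcal D_p$ be the set of $n$-by-$n$ Hermitian positive semidefinite matrices of rank at most $p$. Following [BM03, JBAS10], Huang, Gallivan and Zhang [HGZ15] solve PhaseLift by composing its cost function $H$ with the surjection

$$\alpha_p:\mathbb C^{n\times p}\to\mathcal D_p:Y\mapsto YY^*,$$

which gives $F_p=H\circ\alpha_p$. Their optimality condition [HGZ15, Theorem 2] is proved by moving a curve from $\mathcal D_p$ to $\mathbb C^{n\times p}$ at a point where its rank drops. The tool is a smooth eigenvalue decomposition. It exists for analytic curves, which is enough for that theorem, but Rellich's example shows that it need not exist for $C^\infty$ curves [Kat80, Chapter II]. This suggests a question about $\alpha_p$ itself. Does every smooth curve in $\mathcal D_p$ come from a smooth curve in $\mathbb C^{n\times p}$, and how many derivatives are lost on the way?

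The known general results give one derivative. The square root of a $C^2$ positive semidefinite matrix function is locally Lipschitz [Fre68], but it has $n$ columns. Since $\mathcal D_p$ is the orbit space of a unitary group action, the theorem of Parusiński and Rainer [PR16] gives a $C^1$ factor with $p$ columns for every $C^2$ curve. Smooth factors exist when the curve has no contact of infinite order with matrices of lower rank [AKLM00]. Matrix functions with prescribed bounds on their entries are treated in [KS21], and polynomial curves in [HS19]. Levin, Kileel and Boumal [LKB24] compare local minimizers and first- and second-order stationary points across such parametrizations.

More is known when $n=1$. Bony [Bon05] proved that a nonnegative $C^{2m}$ function on an interval equals $|y|^2$ for a complex $C^m$ function $y$, where $y$ depends on $m$. It is natural to guess that curves in $\mathcal D_p$ also lose one half of their derivatives.

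This paper shows that the guess is false, although $C^\infty$ curves lose nothing. Let $X$ be a curve in $\mathcal D_r$, defined on an open interval or on a circle, and let $p\ge r$.

1. If $X$ is $C^\infty$, then it has a $C^\infty$ factor with $p$ columns. No condition is placed on the set where the rank changes (Theorem 1).
2. If $X$ is $C^N$ and $N>2(m+1)\frac{p+1}{p+1-r}+\frac12$, then it has a $C^m$ factor with $p$ columns (Theorem 1).
3. For $r=p<n$ and $m\ge3$, at least $(p+1)(m-2)+4$ derivatives are needed. The preceding bound is therefore within a factor of two of the truth as $m\to\infty$ (Theorem 2 and Corollary 2).
4. For $p<n$ and $m\ge(p+1)^2$, a $C^{2m}$ curve in $\mathcal D_1$ need not have a $C^m$ factor with $p$ columns (Theorem 3).

The subject here is the constraint $p<n$, but the first statement includes $n=1$. Unpublished examples of smooth nonnegative functions that are not sums of squares of smooth functions are mentioned in [Bru79], and [BBCP06] gives examples in four or more variables. Theorem 1 excludes such examples in one variable.

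The proof extends the curve meromorphically to a disc, reduces the rank of the extension to $p$, and shares its poles between a left and a right factor. Several ingredients are borrowed. The extension is a series of simple fractions in the manner of Wolff [Wol21], and it plays the role of Dyn'kin's pseudoanalytic extension [Dyn93]. The rank is reduced with the two-sided sketch of randomized linear algebra [HMT11, TYUC17]. Moving poles with inner functions is classical in spectral factorization [You61], and the poles to be moved are selected by a maximal volume principle [GT01]. The lower bounds were suggested by Rond's approximate solutions of $x_1x_2=x_3x_4$ [Ron05].

The paper is organized as follows. Notation is fixed in Section 2. Section 3 reduces the problem to closed curves. Smooth factors are constructed in Section 4, and Section 5 gives curves for which they do not exist. Section 6 concludes.

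## 2 Notation

The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros, and $|M|=\sigma_1(M)$. The Frobenius and nuclear norms are $\|M\|_F$ and $\|M\|_*$. The rank of a meromorphic matrix function is its largest rank at a regular point. The imaginary unit is $\mathrm i$.

The open unit disc and the unit circle are $\mathbb D$ and $\mathbb T$. For $k\ge0$,

$$A_k=\{z:1-2^{-k}\le|z|<1-2^{-k-1}\},$$

and $\operatorname{av}_k$ is the average over $A_k$ with respect to area. The spaces $L^2$, $H^2$ and $H^\infty$ refer to normalized measure on $\mathbb T$, and $P_-$ is the projection onto negative powers of $z$.

Two classical facts are used; see [RR85].

- (Beurling–Lax) A closed subspace of $H^2(\mathbb C^p)$ that has finite codimension and is invariant under multiplication by $z$ equals $\Theta H^2(\mathbb C^p)$, where $\Theta\in H^\infty$ is $p$-by-$p$ and unitary on $\mathbb T$.
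- (Wiener–Masani) A continuous positive definite matrix function on $\mathbb T$ equals $gg^*$ with $g,g^{-1}\in H^\infty$.

Positive constants $C$ and $c$ may depend on the curve, the dimensions and the exponents, and on the random matrices of Section 4.2 once these are drawn. They do not depend on running indices or on the parameter $\tau$ of Section 5.

## 3 Factors of Curves

**Definition 1** A *factor with $p$ columns* of a curve $X$ is a curve $Y$ in $\mathbb C^{n\times p}$ such that $Y(t)Y(t)^*=X(t)$ for all $t$.

Complex entries are essential. Let $X=\operatorname{Diag}(f,1,\dots,1,0,\dots,0)$ with $p-1$ ones. The determinant of the first $p$ rows of a real factor with $p$ columns is a square root of $f$, and there are smooth $f\ge0$ with no $C^2$ square root [BBCP06].

The existence of factors is a local question. The proof of Lemma 1 is in Appendix A.

**Lemma 1** *Let $0\le m\le\infty$. If a curve on an open interval has a $C^m$ factor with $p$ columns on every compact subinterval, then it has one on the whole interval.*

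After multiplication by a nonnegative cutoff function, a compact piece of a curve in $\mathcal D_r$ extends periodically. It is therefore enough to consider closed curves

$$X:\mathbb T\to\mathcal D_r:z\mapsto\sum_{j\in\mathbb Z}\hat X_jz^j.$$

If $X$ is $C^N$, then Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_{|j|\ge h}|\hat X_j|\le Ch^{-a},\qquad h\ge1,\tag{3.1}$$

with $a=N-\frac12$. If $X$ is $C^\infty$, then (3.1) holds for every $a$.

## 4 Theoretical Results

Throughout this section $1\le r\le p$, the closed curve $X$ in $\mathcal D_r$ satisfies (3.1) with $a>0$, and

$$b=a\,\frac{p+1-r}{p+1}.$$

Section 4.1 extends $X$ to a meromorphic function with small residues. Section 4.2 replaces the extension by one of rank at most $p$. Section 4.3 factors functions of this kind, and Section 4.4 contains the main result.

### 4.1 Meromorphic Extension

For $k\ge2$, let $X_k(z)=\sum_{|j|<2^{k-1}}\hat X_jz^j$. Then

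$$|X_k|\le C\quad\text{and}\quad\sigma_{p+1}(X_k)\le C2^{-bk}\qquad\text{on }A_k.\tag{4.1}$$

The first bound holds because $|z|^{-2^{k-1}}\le C$ on $A_k$. For the second, note that $\sigma_{r+1}(X_k)\le C2^{-ak}$ on $\mathbb T$. Every minor of order $p+1$ is therefore at most $C2^{-a(p+1-r)k}$ there. Such a minor, multiplied by $z^{(p+1)2^{k-1}}$, is a polynomial, so the maximum principle gives the same bound on $A_k$ with another constant. Finally, $\sigma_{p+1}^{p+1}$ is at most a constant times the largest of these minors.

**Lemma 2** *There is a meromorphic matrix function $\Phi$ on $\mathbb D$, independent of $a$, with the following properties.*

1. *Its poles are simple and nonzero. At most $C(k+1)^22^k$ of them lie in $A_k$, and their residues have norm at most $C2^{-(a+1)k}$.*
2. *$\sigma_2(\Phi)\le C$ on $\mathbb D$, and $|\Phi|\le C$ on the circles $|z|=1-2^{-k}$.*
3. *For $1\le q<2$ and $k\ge2$, $\operatorname{av}_k|\Phi-X_k|^q\le C2^{-aqk}$.*

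*Proof* A multiple of $z^{-j}$ is called a term of order $j$, and $\|f\|$ denotes the sum of the norms of the coefficients of $f$. Number the matrix entries by $\alpha=1,\dots,n^2$, and set

$$M_k=(k+2)^22^k,\qquad\rho_{k\alpha}=1-2^{-k}+\frac{\alpha\,2^{-k-1}}{n^2+1}.$$

Given a matrix Laurent polynomial $f_k$ whose terms have orders in $[2^k,2^{k+1})$, define $g_k$ entrywise by

$$g_{k\alpha}(z)=\frac{z^{M_k}f_{k\alpha}(z)}{z^{M_k}-\rho_{k\alpha}^{M_k}}=f_{k\alpha}(z)\sum_{\nu\ge0}\Big(\frac{\rho_{k\alpha}}z\Big)^{\nu M_k},$$

where the series is valid for $|z|>\rho_{k\alpha}$. The numerator is a polynomial. The poles $u$ are simple, lie on $|u|=\rho_{k\alpha}$, and have residues $uf_{k\alpha}(u)/M_k$. Let $w$ be whichever of $z/\rho_{k\alpha}$ and $\rho_{k\alpha}/z$ has modulus at most one. Since $\rho_{k\alpha}^{-2^{k+1}}\le C$,

$$|g_{k\alpha}(z)|\le\frac{C\|f_k\|}{|1-w^{M_k}|},\qquad z\in\mathbb D.\tag{4.2}$$

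Let $i<l$ and $1-2^{-l-1}\le|z|\le1$, so that $\rho_{i\alpha}/|z|\le1-2^{-i-2}$. A term of $g_i$ of order at least $2^l$ has $\nu M_i\ge\max\{M_i,2^l-2^{i+1}\}$. The absolute values at $z$ of all these terms therefore add up to at most

$$C\|f_i\|\exp\big(-\tfrac14\max\{i^2,2^{l-i}\}\big)\le C\|f_i\|e^{-cl^2}.\tag{4.3}$$

Now define $f_l$ recursively as the sum of the terms of orders in $[2^l,2^{l+1})$ of $X-\sum_{i<l}g_i$ on $\mathbb T$. By induction, this difference has no terms of orders $1,\dots,2^l-1$. By (3.1) and (4.3),

$$\|f_l\|\le C2^{-al}+Ce^{-cl^2}\sum_{i<l}\|f_i\|.$$

Hence $\sum_i\|f_i\|$ is finite, and $\|f_l\|\le C2^{-al}$. Set

$$\Phi(z)=\sum_{j\ge0}\hat X_jz^j+\sum_{k\ge0}g_k(z).$$

If $\big||z|-\rho_{k\alpha}\big|\ge c2^{-k}$, then the denominator in (4.2) is bounded below. Thus the series converges locally uniformly away from the poles, and the first statement holds.

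For small $c$, each $z$ violates this inequality for at most one pair $(k,\alpha)$, and points on the circles $|z|=1-2^{-k}$ violate it for none. The exceptional pair affects a single entry of $\Phi$, which is a perturbation of rank one. This proves the second statement.

On $A_k$, the difference $\Phi-X_k$ is the sum of three pieces: the tail $\sum_{j\ge2^{k-1}}\hat X_jz^j$, the terms of order at least $2^{k-1}$ of $\sum_{i<k-1}g_i$, and $\sum_{i\ge k-1}g_i$. By (3.1), (4.3) and (4.2), everything except $g_k$ is bounded by $C2^{-ak}$. For $1<q<2$, the mean of $|1-w^{M_k}|^{-q}$ over a circle in $A_k$ centered at zero is at most $C\big(2^k\big||z|-\rho_{k\alpha}\big|\big)^{1-q}$. This has a bounded average over the radius, which proves the third statement. The case $q=1$ follows from Hölder's inequality. ∎

### 4.2 Rank Reduction

The extension $\Phi$ need not have rank at most $p$. Reducing its rank creates new poles. Lemma 3 shows that a random reduction keeps their individual residues small.

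**Lemma 3** *There is a meromorphic function $Z$ on $\mathbb D$, of rank at most $p$ and with simple poles, such that $\operatorname{av}_k|Z-X_k|\to0$ and, for every $\beta<b$,*

$$\sum_{u\in A_k}|\operatorname{Res}_uZ|^{1/2}\le C2^{(1-\beta)k/2}.\tag{4.4}$$

*If (3.1) holds for every $a$, then one function $Z$ satisfies (4.4) for every $\beta$.*

*Proof* Suppose first that $\Phi$ has rank greater than $p$. Let $B_1\in\mathbb C^{p\times n}$ and $B_2\in\mathbb C^{n\times p}$ be independent matrices with independent standard complex Gaussian entries. Almost surely $\Delta=\det(B_1\Phi B_2)$ is not identically zero. Define

$$Z=\Phi B_2(B_1\Phi B_2)^{-1}B_1\Phi,\qquad S=\Phi-Z.$$

*Pointwise bounds.* A standard complex Gaussian $p$-by-$p$ matrix $G$ satisfies

$$\mathbb P(|G^{-1}|>\lambda)\le C\lambda^{-2},\tag{4.5}$$

because the distance of each row from the span of the others is the modulus of a standard complex Gaussian variable.

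Fix a regular point at which $\Phi$ has rank at least $p$. This excludes only countably many points. Let the columns of $Q$ be an orthonormal basis of the range of $\Phi B_2$, and let $E=(I-QQ^*)\Phi$. Then

$$S=E-Q(B_1Q)^{-1}B_1E.$$

Given $B_2$, the matrices $B_1Q$ and $B_1E$ are independent, and the first is standard Gaussian. Hence (4.5) gives

$$\mathbb P(|S|>\lambda)\le C\lambda^{-2}\,\mathbb E|E|^2,\qquad\mathbb E|S|\le C\,\mathbb E|E|.$$

Let $V_1$ contain the first $p$ right singular vectors of $\Phi$, let $V_2$ contain the others, and let $G=V_1^*B_2$. Since $I-QQ^*$ annihilates $\Phi B_2$,

$$|E|\le|\Phi-\Phi B_2G^{-1}V_1^*|\le\sigma_{p+1}(\Phi)\big(1+|V_2^*B_2|\,|G^{-1}|\big).$$

Therefore $\mathbb E|E|^q\le C\sigma_{p+1}(\Phi)^q$ for $1\le q<2$. Since also $|E|\le|\Phi|$,

$$\lambda^2\,\mathbb P(|S|>\lambda)\le C|\Phi|^{2-q}\sigma_{p+1}(\Phi)^q,\qquad\mathbb E|S|\le C\sigma_{p+1}(\Phi).\tag{4.6}$$

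Let $k\ge2$ and $e=|\Phi-X_k|$. By (4.1) and Lemma 2, $|\Phi|\le C+e$ and $\sigma_{p+1}(\Phi)\le C\min\{1,2^{-bk}+e\}$ on $A_k$. Considering $e\le1$ and $e>1$ separately gives

$$|\Phi|^{2-q}\sigma_{p+1}(\Phi)^q\le C(2^{-bk}+e)^q.$$

The integral of the right side over $A_k$ is at most $C2^{-k-bqk}$. On $A_0$ and $A_1$ the left side is integrable, since $\sigma_{p+1}(\Phi)\le C$.

*Residues.* Near a simple pole $u$ of $S$, the area of $\{|S|>\lambda\}$ is asymptotic to $\pi|\operatorname{Res}_uS|^2\lambda^{-2}$ as $\lambda\to\infty$. Near a pole of higher order, $\lambda^2$ times this area tends to infinity. Integrating (4.6) and applying Fatou's lemma shows that, almost surely, all poles of $S$ are simple, and that

$$\mathbb E\sum_{u\in A_k}|\operatorname{Res}_uS|^2\le C2^{-k-bqk}.$$

Take $q$ close to 2, apply the Borel–Cantelli lemma, and add the residues of $\Phi$. Almost surely, for every $\beta<b$,

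$$\sum_{u\in A_k}|\operatorname{Res}_uZ|^2\le C2^{-k-2\beta k}.\tag{4.7}$$

Only countably many exponents are needed, also when $a$ is arbitrary. In the same way, the second bound in (4.6) gives $\operatorname{av}_k|Z-X_k|\to0$ almost surely. Fix $B_1$ and $B_2$ with all of these properties.

*Number of poles.* Every pole of $Z$ is a pole of $\Phi$ or a zero of $\Delta$. The poles of $\Delta$ are poles of $\Phi$ and have order at most $p$. Moreover, $|\Delta|\le C$ on the circle of radius $R=1-2^{-k-2}$. Jensen's formula on this circle gives

$$\sum_{\Delta(u)=0,\ 0<|u|<R}\log\frac R{|u|}\le C+C\sum_{l\le k+1}(l+1)^22^l\,2^{-l}\le C(k+1)^3.$$

Each nonzero zero in $A_k$ contributes at least $2^{-k-2}$. Thus $Z$ has at most $C(k+1)^32^k$ poles in $A_k$. By Hölder's inequality and (4.7),

$$\sum_{u\in A_k}|\operatorname{Res}_uZ|^{1/2}\le C\big(2^{-k-2\beta k}\big)^{1/4}\big((k+1)^32^k\big)^{3/4}.$$

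This is (4.4), since the power of $k+1$ is absorbed by decreasing $\beta$.

If $\Phi$ has rank at most $p$, take $Z=\Phi$. Then (4.7), the bound on the number of poles and the convergence all follow from Lemma 2. ∎

### 4.3 Balanced Factorization

Lemma 4 is the central step. It divides the poles of $Z$ between two factors so that each residue is replaced by roughly its square root. The bound does not depend on the number of poles or on their separation.

**Lemma 4** *Let $Z$ be meromorphic near $\overline{\mathbb D}$, of rank $p\ge1$ and with simple poles. Suppose that on $\mathbb T$ it has no poles and has rank exactly $p$. Then there are bounded functions $Y$ and $\tilde Y$ on $\mathbb T$, of sizes $n$-by-$p$ and $p$-by-$n$, such that*

$$Z=Y\tilde Y,\qquad Y^*Y=\tilde Y\tilde Y^*$$

*almost everywhere, and*

$$P_-Y=\sum_u\frac{R_u}{z-u},\qquad P_-\tilde Y=\sum_u\frac{\tilde R_u}{z-u},\qquad\|R_u\|_F,\ \|\tilde R_u\|_F\le p\sqrt{(1-|u|^2)\,|\operatorname{Res}_uZ|},$$

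*where $u$ runs over the poles of $Z$ in $\mathbb D$.*

*Proof* The functions holomorphic near $\overline{\mathbb D}$ form a principal ideal domain. Clearing denominators and taking the Smith form gives $Z=Y_0\tilde Y_0$, where $\tilde Y_0$ is $p$-by-$n$, holomorphic, and has a holomorphic right inverse. Thus $Y_0$ has simple poles, located at those of $Z$.

On $\mathbb T$, let $h$ be the positive definite solution of $hY_0^*Y_0h=\tilde Y_0\tilde Y_0^*$. Write $h=gg^*$ with $g^{\pm1}\in H^\infty$, and replace the two factors by $Y_0g$ and $g^{-1}\tilde Y_0$. Now $Y_0^*Y_0=\tilde Y_0\tilde Y_0^*$ on $\mathbb T$, and $\tilde Y_0\in H^\infty$ has rank $p$ throughout $\mathbb D$.

At each pole $u$, take a singular value decomposition $\operatorname{Res}_uZ=\sum_i\omega_ic_id_i^*$ with $\omega_i>0$. The residues of $Z$ and $Y_0$ have the same range. Hence

$$\operatorname{Res}_uY_0=\sum_ic_iw_i^*,\qquad w_i^*\tilde Y_0(u)=\omega_id_i^*,$$

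with at most $p$ linearly independent vectors $w_i\in\mathbb C^p$. Collect the indices for all poles in one list, and let $u_i$ be the pole that belongs to $i$. The functions

$$k_i(z)=\frac{w_i}{1-\bar u_iz}\in H^2(\mathbb C^p)$$

are linearly independent, and $\langle f,k_i\rangle=w_i^*f(u_i)$ for $f\in H^2(\mathbb C^p)$.

For a set $J$ of indices, let $K_J$ be the span of $\{k_i\}_{i\in J}$ and let $\gamma_J$ be their Gram determinant, with $\gamma_\emptyset=1$. Choose $J$ to maximize

$$\gamma_J\Big/\prod_{i\in J}\omega_i.$$

Let $\{k_i'\}_{i\in J}$ be the basis of $K_J$ dual to $\{k_i\}_{i\in J}$. Adding or removing one index shows that

$$\operatorname{dist}(k_i,K_J)^2=\frac{\gamma_{J\cup\{i\}}}{\gamma_J}\le\omega_i\quad(i\notin J),\qquad\|k_i'\|^2=\frac{\gamma_{J\setminus\{i\}}}{\gamma_J}\le\frac1{\omega_i}\quad(i\in J).\tag{4.8}$$

The subspace $K_J^\perp$ is invariant under multiplication by $z$, so $K_J^\perp=\Theta H^2(\mathbb C^p)$. Set $Y=Y_0\Theta$ and $\tilde Y=\Theta^*\tilde Y_0$. Both identities of the lemma hold because $\Theta$ is unitary on $\mathbb T$.

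For the left factor,

$$P_-Y=\sum_i\frac{c_i\,w_i^*\Theta(u_i)}{z-u_i}.$$

The projection of $k_i$ onto $\Theta H^2$ is $\Theta\,\Theta(u_i)^*w_i/(1-\bar u_iz)$. The $i$-th term above therefore has $L^2$ norm $\operatorname{dist}(k_i,K_J)$. This is zero for $i\in J$ and at most $\sqrt{\omega_i}$ otherwise.

For the right factor, every $f\in H^2(\mathbb C^p)$ satisfies $P_-(\Theta^*f)=\sum_{i\in J}\langle f,k_i\rangle\,\Theta^*k_i'$. Applying this to the columns of $\tilde Y_0$ gives

$$P_-\tilde Y=\sum_{i\in J}\omega_i\,(\Theta^*k_i')\,d_i^*.$$

By (4.8), the $i$-th term has $L^2$ norm at most $\sqrt{\omega_i}$. For $l\in J$,

$$\langle(z-u_i)k_i',k_l\rangle=(u_l-u_i)\langle k_i',k_l\rangle=0,$$

so $(z-u_i)\Theta^*k_i'\in H^2$. On the other hand, $\Theta^*k_i'$ contains only negative powers of $z$. It follows that $\Theta^*k_i'$ is a constant vector divided by $z-u_i$.

Finally, $R/(z-u)$ has $L^2$ norm $\|R\|_F/\sqrt{1-|u|^2}$, and at most $p$ indices belong to each pole. ∎

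### 4.4 Smooth Factors

**Theorem 1** *Let $1\le r\le p$, and let $X$ be a curve in $\mathcal D_r$ defined on an open interval or on $\mathbb T$.*

1. *If $X$ is $C^\infty$, then it has a $C^\infty$ factor with $p$ columns.*
2. *If $X$ is $C^N$, and the integer $m\ge0$ satisfies*
$$N>2(m+1)\frac{p+1}{p+1-r}+\frac12,$$
*then $X$ has a $C^m$ factor with $p$ columns.*

*Proof* By Section 3, it may be assumed that $X$ is defined on $\mathbb T$ and is not identically zero. The hypothesis of the second statement says that $b>2(m+1)$. Fix $\beta$ with $2(m+1)<\beta<b$, and take $Z$ from Lemma 3.

For $\rho z\in A_k$ with $z\in\mathbb T$, the functions $X_k(\rho z)$ converge uniformly to $X(z)$ as $k\to\infty$. Since $\operatorname{av}_k|Z-X_k|\to0$, there are radii $\rho_\nu\to1$, $\rho_\nu\ge\frac12$, such that

$$Z_\nu(z):=Z(\rho_\nu z)\to X(z)\quad\text{in }L^1(\mathbb T).$$

The radii can be chosen to avoid the countably many circles on which $Z$ has a pole or drops rank. Apply Lemma 4 to $Z_\nu$, adding zero columns and rows if the rank of $Z$ is less than $p$. Call the factors $Y_\nu$ and $\tilde Y_\nu$.

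The identities of Lemma 4 give $Z_\nu Z_\nu^*=(Y_\nu Y_\nu^*)^2$. Hence $\|Y_\nu\|_F^2=\|\tilde Y_\nu\|_F^2=\|Z_\nu\|_*$ pointwise, and $Y_\nu$ is bounded in $L^2$. Since $\|X\|_*=\operatorname{tr}X$,

$$\|Y_\nu-\tilde Y_\nu^*\|_F^2=2\|Z_\nu\|_*-2\operatorname{Re}\operatorname{tr}Z_\nu\le4\|Z_\nu-X\|_*.$$

Thus $Y_\nu-\tilde Y_\nu^*\to0$ in $L^2$.

The function $P_-Y_\nu$ is a sum of terms $R_{u,\nu}/(z-u/\rho_\nu)$ over the poles $u$ of $Z$ with $|u|<\rho_\nu$. Each term has $L^2$ norm at most $C|\operatorname{Res}_uZ|^{1/2}$, and these bounds are summable by (4.4). The same holds for $P_-\tilde Y_\nu$. Pass to a subsequence along which all the numerators and the mean of $Y_\nu$ converge. By dominated convergence, $P_-Y_\nu$ and $P_-\tilde Y_\nu$ converge in $L^2$.

The positive powers of $z$ in $Y_\nu$ agree with $(P_-\tilde Y_\nu)^*$ up to an error that tends to zero. Consequently, $Y_\nu$ and $\tilde Y_\nu^*$ both converge in $L^2$ to a function

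$$Y(z)=Y^0+\sum_u\frac{R_u}{z-u}+\sum_u\frac{\tilde R_u^*}{\bar z-\bar u},\qquad|R_u|,\ |\tilde R_u|\le C\sqrt{(1-|u|)\,|\operatorname{Res}_uZ|}.\tag{4.9}$$

Passing to the limit in $Y_\nu\tilde Y_\nu=Z_\nu$ gives $YY^*=X$ almost everywhere.

The $C^m(\mathbb T)$ norm of $1/(z-u)$ is at most $C(1-|u|)^{-m-1}$. By (4.4), the $C^m$ norms of the terms in (4.9) add up to at most

$$C\sum_k2^{(m+1)k}\,2^{-k/2}\,2^{(1-\beta)k/2}=C\sum_k2^{(m+1-\beta/2)k}<\infty.$$

Hence $Y$ is $C^m$, and $YY^*=X$ everywhere.

If $X$ is $C^\infty$, then the same $Z$ satisfies (4.4) for every $\beta$. The same series (4.9) then converges in every $C^m$. ∎

In particular, $N=4m+5$ suffices when $p=2r-1$, whatever the rank $r$.

Two factors of the same matrix, both with $p$ columns, differ by a constant unitary matrix. The value of the factor at one point can therefore be prescribed, which gives the following consequence for the cost functions of [HGZ15].

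**Corollary 1** *Let $Y_p\in\mathbb C^{n\times p}$ have any rank, and let $\gamma$ be a $C^\infty$ curve in $\mathcal D_p$ on an open interval, with $\gamma(0)=Y_pY_p^*$. Then there is a $C^\infty$ curve $Y$ with $Y(0)=Y_p$ such that $F_p(Y(t))=H(\gamma(t))$ for every cost function $H$.*

Thus an optimality condition of any order that is stated through smooth two-sided curves holds for $F_p$ at $Y_p$ if and only if it holds for $H$ on $\mathcal D_p$ at $Y_pY_p^*$. A smooth one-sided curve $\gamma$ is covered by passing to $\gamma(t^2)$.

## 5 Curves without Smooth Factors

This section shows that a loss of the kind allowed by Theorem 1 does occur. Section 5.1 converts the existence of smooth factors into a statement about polynomials. Sections 5.2 and 5.3 contradict that statement in two ways.

Throughout, $u=(t-\mathrm i)/(t+\mathrm i)$, so that $|u|=1$ for real $t$, and $\tau>0$ is small. For a rational matrix function $f$ of $t$, set $f^\#(t)=f(\bar t)^*$. In particular, $u^\#=1/u$.

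### 5.1 Rescaling

**Lemma 5** *Let $D\ge1$, $N>2D$ and $m>D$ be integers. Consider curves*

$$X_\tau(t)=(1+t^2)^D\big(\Psi_\tau(u)+\delta_\tau h_\tau(u)\big)\in\mathcal D_r,\qquad t\in\mathbb R,$$

*where $0<\delta_\tau\to0$, $\Psi_\tau$ is a Laurent polynomial with bounded coefficients and powers between $-D$ and $D$, and $h_\tau$ is holomorphic and uniformly bounded on a fixed annulus around $\mathbb T$.*

*Suppose that every $C^N$ curve in $\mathcal D_r$ has a $C^m$ factor with $p$ columns near $t=0$. Then, for small $\tau$, $X_\tau$ has a factor with $p$ columns on $[-1,1]$ of the form*

$$Y_\tau=\pi_\tau+O(\epsilon_\tau),\qquad\epsilon_\tau=\delta_\tau^{(m-D)/(N-2D)},$$

*where $\pi_\tau$ is a polynomial of degree less than $m$ with bounded coefficients.*

*Proof* Expanding at $t=\infty$ gives $X_\tau=P_\tau+\delta_\tau W_\tau$. Here $P_\tau$ is a polynomial of degree at most $2D$ with bounded coefficients, and each derivative of $W_\tau$, including $W_\tau$ itself, is uniformly bounded on $\mathbb R$.

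Define $L$ by $L^{N-2D}=\delta_\tau$. Let $\chi\ge0$ be smooth, supported in $(-2,2)$ and equal to one on $[-1,1]$. The curves

$$\check X_\tau(t)=\chi(t)L^{2D}X_\tau(t/L)$$

are then bounded in $C^N$. Let $\Lambda_\tau$ be the infimum of $\max_{[-1,1]}|Y^{(m)}|$ over the $C^m$ factors of $\check X_\tau$ on $[-1,1]$ with $p$ columns.

Suppose that $\Lambda_\tau$ is unbounded as $\tau\to0$. With $\ell_k=2^{-k}/10$, the series

$$\sum_{k\ge1}\ell_k^{N+1}\check X_{\tau_k}\big((t-2^{-k})/\ell_k\big)$$

has terms with disjoint supports and converges to a $C^N$ curve in $\mathcal D_r$. The $m$-th derivative of any factor is at least $\ell_k^{(N+1)/2-m}\Lambda_{\tau_k}$ somewhere near $2^{-k}$. The $\tau_k$ can be chosen to make this tend to infinity, contrary to the hypothesis.

Hence $\check X_\tau$ has a factor $\check Y_\tau$ with uniformly bounded $m$-th derivative. The function $Y_\tau(t)=L^{-D}\check Y_\tau(Lt)$ is a bounded factor of $X_\tau$ on $[-1,1]$, and $Y_\tau^{(m)}=O(L^{m-D})$. Take $\pi_\tau$ to be its Taylor polynomial. ∎

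Both constructions below use matrices of order $q=p+1$. Larger orders are obtained by adding zero rows and columns.

### 5.2 A Loss That Grows with the Rank

**Theorem 2** *Let $1\le r\le p<n$, and suppose that $\kappa=\lfloor(p+1)/(p+1-r)\rfloor\ge2$. If*

$$4<N<\kappa(m-2)+4,$$

*then there is a $C^N$ curve in $\mathcal D_r$ that has no $C^m$ factor with $p$ columns in any neighborhood of $0$.*

*Proof* Let $K$ be a nilpotent $q$-by-$q$ Jordan matrix with $q-r$ blocks, each of size at least $\kappa$. Set

$$Q=\tau(1+u^2)I+uK,\qquad\Psi_\tau=QQ^\#.$$

Consider a diagonal block of $\Psi_\tau$ of size $s$, on a fixed annulus around $\mathbb T$. Its determinant is $O(\tau^{2s})$, and its leading principal minor of order $s-1$ is $1+O(\tau)$. Subtract the quotient of these two numbers from the last diagonal entry of the block. This makes the Schur complement zero, so on $\mathbb T$ the block becomes positive semidefinite of rank $s-1$.

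Doing this for every block and multiplying by $(1+t^2)^2$ gives a curve $X_\tau$ in $\mathcal D_r$. It has the form required by Lemma 5, with $D=2$ and $\delta_\tau=\tau^{2\kappa}$. The hypotheses give $\delta_\tau+\epsilon_\tau=o(\tau^2)$.

If the theorem were false, Lemma 5 would yield

$$\pi_\tau\pi_\tau^\#=(1+t^2)^2\Psi_\tau+o(\tau^2)$$

on $[-1,1]$. Both $\pi_\tau\pi_\tau^\#$ and $(1+t^2)^2\Psi_\tau$ are polynomials of bounded degree, so the relation also holds at $t=\mathrm i$. The coefficient of $u^{-2}$ in $\Psi_\tau$ is $\tau^2I$. The right side at $t=\mathrm i$ is therefore $16\tau^2I+o(\tau^2)$, which has rank $p+1$. The left side has rank at most $p$, a contradiction. ∎

Taking $r=p$ in Theorems 1 and 2 determines the order of the loss.

**Corollary 2** *Let $1\le p<n$ and $m\ge3$. The least $N$ for which every $C^N$ curve in $\mathcal D_p$ has a $C^m$ factor with $p$ columns satisfies*

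$$(p+1)(m-2)+4\le N\le2(p+1)(m+1)+1.$$

### 5.3 Rank-One Curves

For $r=1$, the rank relevant to PhaseLift, the ratio $2(p+1)/p$ in Theorem 1 approaches 2 as columns are added. Theorem 3 shows that Bony's theorem nevertheless does not extend to any $p<n$.

**Theorem 3** *Let $1\le p<n$ and $m\ge(p+1)^2$. There is a $C^{2m}$ curve in $\mathcal D_1$ that has no $C^m$ factor with $p$ columns in any neighborhood of $0$.*

*Proof* Let $D=q^2-1$ and $\eta=\tau^{q^2}$. Define a row $w$ and a column $v$, both indexed by $0,\dots,q-1$, by

$$w_j=\tau^{q-1-j}u^j+\tau^{q(q-1-j)}u^{D-qj}\quad(j\le q-2),\qquad w_{q-1}=u^{q-1},$$

$$v_0=1,\qquad v_\alpha=\eta\big(\tau^{\alpha-q}u^{-\alpha}+\tau^{q(\alpha-q)}u^{q\alpha}\big)\quad(\alpha\ge1).$$

All coefficients are bounded. The product $v_\alpha w_j$ contains powers of $u$ outside $[0,D]$ only when $j<\alpha$. These terms are

$$\eta\tau^{\alpha-j-1}u^{j-\alpha}\quad\text{and}\quad\eta\tau^{q(\alpha-j-1)}u^{D+q(\alpha-j)}.$$

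Hence $vw=Q+\eta E$, where $Q$ is a polynomial in $u$ of degree at most $D$ and $E$ is a Laurent polynomial. Both have bounded coefficients, and row $0$ of $E$ vanishes.

Since $ww^\#=1+O(\tau)$ on a fixed annulus, $\Pi=w^\#w/(ww^\#)$ is holomorphic and bounded there. On $\mathbb T$ it is an orthogonal projector of rank one. Because $Q(I-\Pi)=-\eta E(I-\Pi)$, the curve

$$X_\tau=(1+t^2)^DQ\Pi Q^\#=(1+t^2)^D\big(QQ^\#-\eta^2E(I-\Pi)E^\#\big)$$

in $\mathcal D_1$ has the form required by Lemma 5, with $\delta_\tau=\eta^2$. For $N=2m$, this gives $\epsilon_\tau=\eta$.

Suppose that the theorem is false, and let $\pi_0,\dots,\pi_{q-1}$ be the rows of the polynomial supplied by Lemma 5. The range of $X_\tau$ is spanned by $Qw^\#/(ww^\#)=v+O(\eta)$, whose entry $0$ equals one. Therefore, on $[-1,1]$,

$$v_\alpha\pi_0-\pi_\alpha=O(\eta),\qquad v_\alpha^\#\pi_0^\#-\pi_\alpha^\#=O(\eta),\qquad\pi_0\pi_0^\#-(1+t^2)^Dww^\#=O(\eta).\tag{5.1}$$

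The left sides lie in fixed finite-dimensional spaces of rational functions with poles only at $\pm\mathrm i$ and $\infty$. Hence (5.1) also holds on a small fixed circle around $t=\mathrm i$, that is, around $u=0$.

Expand

$$\phi(u)=\frac{\pi_0}{(t+\mathrm i)^D}=\sum_{l\ge0}\phi_lu^l,\qquad\psi(u)=\frac{\pi_0^\#}{(t+\mathrm i)^D}=\sum_{l\ge0}\psi_lu^l.$$

Both functions are uniformly bounded on a fixed disc around $u=0$. Comparing negative powers of $u$ in the first two relations of (5.1) gives, for $1\le\alpha\le q-1$,

$$\phi_l=O(\tau^{q-\alpha})\quad(l<\alpha),\qquad\psi_l=O(\tau^{q(q-\alpha)})\quad(l<q\alpha).$$

Use the smallest admissible $\alpha$ for each $l$, and substitute $u=\tau\xi$. Along a sequence $\tau\to0$,

$$\tau^{-(q-1)}\phi(\tau\xi)\to\sum_{i=0}^{q-1}x_i\xi^i,\qquad\tau^{-q(q-1)}\psi(\tau\xi)\to\sum_{j=0}^{q-1}y_j\xi^{qj},$$

with rows $x_i\in\mathbb C^{1\times p}$ and columns $y_j\in\mathbb C^{p\times1}$. Only multiples of $q$ survive in the second limit, because the coefficient of $\xi^{qj+e}$, $0\le e<q$, is $O(\tau^e)$.

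The third relation of (5.1) reads

$$\phi\psi=\sum_jw_j(u)\,u^Dw_j(1/u)+O(\eta),$$

and by the maximum principle it holds inside the circle. Under the same substitution,

$$\tau^{-(q-1)}w_j(u)\to\xi^j,\qquad\tau^{-q(q-1)}u^Dw_j(1/u)\to\xi^{qj}.$$

Since $\eta=o(\tau^D)$, dividing by $\tau^D$ and passing to the limit gives

$$\sum_{i,j=0}^{q-1}x_iy_j\,\xi^{i+qj}=\sum_{j=0}^{q-1}\xi^{j+qj}.$$

The exponents $i+qj$ are distinct, so the matrix $(x_iy_j)$ is the identity of order $p+1$. Its rank is at most $p$, a contradiction. ∎

## 6 Conclusion

The map $Y\mapsto YY^*$ from $\mathbb C^{n\times p}$ to $\mathcal D_p$ has been shown to be surjective on $C^\infty$ curves, however their rank changes. The corresponding statement for real factors is false. As a result, the cost function $F_p$ takes the same values along smooth curves as $H$ does on $\mathcal D_p$, including at rank deficient points.

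With finite smoothness and $p<n$, a $C^m$ factor with $p$ columns requires a number of derivatives of order $pm$. As $m\to\infty$, the ratio of this number to $m$ is confined between $p+1$ and $2(p+1)$. Its exact value is not determined here. Doubling the number of columns removes the dependence on the rank, but for large $m$ no number of columns below $n$ guarantees a $C^m$ factor of a $C^{2m}$ curve.

## A Proof of Lemma 1

Cover the interval by a locally finite chain of compact intervals in which only neighbors overlap. It is enough to join two $C^m$ factors $Y_0$ and $Y_1$ inside an overlap.

The rank of $X$ is constant near an interior point of the overlap at which it is largest among interior points. On a small interval there, choose a maximal set of linearly independent rows of $Y_0$. The corresponding rows of $Y_1$ have the same Gram matrix. Orthonormalize both sets of rows and complete them locally to $C^m$ orthonormal bases. This gives a unitary $C^m$ function $U$ that maps the first set to the second. The remaining rows are the same linear combinations of the chosen rows in both factors, so $Y_1=Y_0U$.

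On a smaller interval, write $U(t)=\exp(\Omega_0)\exp(\Omega(t))$, where $\Omega_0$ is constant, $\Omega$ is $C^m$, and both are skew-Hermitian. Let $\chi$ be a smooth real function that equals zero near the left end of this interval and one near the right end. Then

$$Y_0\exp(\chi\Omega_0)\exp(\chi\Omega)$$

is a $C^m$ factor that agrees with $Y_0$ on the left and with $Y_1$ on the right. ∎
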